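\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textbf{\Large The Limit Shape of Optimal Constellations for Bayesian Sequential Joint Decoding and Noise Power Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
A sequential receiver observes repetitions of one of $M$ equiprobable symbols in Gaussian noise, whose power has an inverse Gamma prior of finite variance. It minimizes the expected run-length subject to bounds, for every symbol, on the error probability and on the mean-squared error (MSE) of the noise power estimate. We ask where the symbols should be placed, under an average power constraint, to make this receiver as fast as possible. Fix the dimension $d$ and the error level $\alpha<1/2$, let the MSE level be at least of order $M^{-2/d}$, and let the horizon grow faster than $M^{2/d}$. We show that, as $M\to\infty$, the optimal run-length is asymptotic to a constant times $M^{2/d}$ and that optimal constellations have a unique limit distribution. If the MSE level is of larger order than $M^{-2/d}$, this distribution is explicit and does not depend on $\alpha$. For $d=1$ it is then the semicircle law, and symbols at its quantiles asymptotically need $9/\pi^2$ times as many samples as equally spaced ones. Letting $\alpha\to0$ afterwards, we also solve the case $d=1$ with a binding MSE constraint. The limit shape becomes a semicircle with two flat shoulders, up to a sharp threshold beyond which equal spacing is optimal to first order.

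\medskip\noindent\textbf{Keywords:} Constellation design; Joint detection and estimation; Multiple hypotheses; Sequential analysis

\medskip\noindent\textbf{Subject Classifications:} 62L10; 62L12; 62L15; 94A14.}

\section{Introduction}

A receiver often has to decode a symbol and to measure the quality of the channel from the same samples. If it may stop as soon as both tasks are solved well enough, it faces a problem of sequential joint detection and estimation. Reinhard et al.\ (2020) formulated this problem for $M$ hypotheses and designed the optimal receiver for amplitude shift keying (ASK) with the symbols $\{-2,-1,1,2\}$ and a random noise power.

In this application the hypotheses are chosen by an engineer, so it is natural to ask which choice is best. With a fixed number of samples, the least protected symbol determines how many are needed, and this favors equal spacing. A sequential receiver can give each symbol its own amount of time. It may then pay to crowd the symbols near the origin and to spend the saved power on separating the outer ones. The estimation task limits this trade, because even an isolated symbol has to be observed long enough to measure the noise. This work determines the resulting balance for large $M$.

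\subsection{State of the Art}

Strictly optimal Bayesian procedures for sequential joint detection and estimation are due to Reinhard et al.\ (2018, 2020), and asymptotically optimal ones to Reinhard et al.\ (2021). Reinhard and Zoubir (2026) survey the area. These procedures are designed for given hypotheses.

For detection alone, Sobel and Wald (1949) combined tests between adjacent normal means. The optimal run-length for fixed hypotheses and vanishing error probabilities is well understood (Lorden, 1977; Baum and Veeravalli, 1994; Dragalin et al., 2000). For normal means with known variance, its leading term is proportional to the inverse squared distance to the nearest competitor, and ties between competitors add a square-root term.

Constellation design for fixed-length transmission is classical. Forney and Wei (1989) study lattice points that fill a region uniformly, and Sun and van Tilborg (1993) use a Gaussian-like arrangement of equiprobable points to approach capacity. We are not aware of work that optimizes the constellation for the receiver considered here.

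Mathematically, the closest work is that of Hardin et al.\ (2020). Extending the cut-and-rescale method of quantization theory (Zador, 1982), they find the limit distributions of minimizers of short-range functionals. For the sum of inverse squared nearest-neighbor distances in a quadratic field, their Theorem~1.2 gives a density proportional to $(R^2-|x|^2)_+^{d/2}$. Together with the small-error asymptotics above, this suggests the shape in Corollary~\ref{cor:semi}. It does not prove it, because the optimal run-length at a fixed error level is the value of a constrained stopping problem that couples all symbols. Moreover, a binding estimation constraint destroys the scale invariance behind this shape. We borrow their method of cutting into cubes, and the use of a pressure function from statistical mechanics (Ruelle, 1969).

\subsection{Contributions and Outline}

Section~\ref{sec:form} states the problem and the assumptions. Section~\ref{sec:red} reduces it to a Brownian problem in which the noise power is observed but the estimation constraint is retained. Section~\ref{sec:prop} shows that the value of this problem is almost additive over large cubes.

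The main result follows in Section~\ref{sec:main}. At every fixed error level below $1/2$, and for MSE levels at least of order $M^{-2/d}$, optimal constellations for the strictly optimal receiver have a unique limit shape. Section~\ref{sec:ask} treats ASK. For a non-binding estimation constraint, it gives the gain $9/\pi^2$ at every such error level. For error levels that tend to zero after $M\to\infty$, it gives the optimal constant and the shape under a binding constraint. The longer proofs are collected in the appendices.

\section{Problem Formulation}\label{sec:form}

A constellation is a set $\A=\{A_1,\ldots,A_M\}$ of $M$ points in $\R^d$. The hypotheses are
\[
 \mathrm{H}_m:\quad X_n\mid\Theta\ \overset{\text{iid}}{\sim}\ \mathcal N(A_m,\Theta I_d),\qquad \Theta\sim\mathrm{IGam}(a,b),
\]
where $\mathrm{IGam}(a,b)$ is the inverse Gamma distribution with shape $a$ and scale $b$. A policy consists of a finite stopping time $1\le\tau\le N$, a decision $\delta\in\{1,\ldots,M\}$ and an estimate $\hat\theta$. It may use independent randomization. As in Reinhard et al.\ (2020), its errors are measured by
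\[
 \alpha^m=\Prob(\delta\ne m\mid\mathrm H_m),\qquad
 \beta^m=\E\bigl[\mathbf 1_{\{\delta=m\}}(\Theta-\hat\theta)^2\mid\mathrm H_m\bigr].
\]

\subsection{Formulation as an Optimization Problem}

For levels $\alpha$ and $\beta$, the run-length of the optimal receiver is
\[
 V(\A)=\inf\bigl\{\E[\tau]:\ \alpha^m\le\alpha,\ \beta^m\le\beta,\ m=1,\ldots,M\bigr\}.
\]
The design problem under the power budget $P$ is
\[
 V_M^\star=\inf\Bigl\{V(\A):\ |\A|=M,\ \frac1M\sum_{m=1}^M|A_m|^2\le P\Bigr\}.
\]
A sequence $\A_M$ that meets the budget is \emph{asymptotically optimal} if $V(\A_M)/V_M^\star\to1$. The uniform distribution on $\A_M$ is denoted by $\nu_M$.

\subsection{Assumptions and Notation}

Unless stated otherwise, $M\to\infty$ under the following assumptions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item The symbols are equiprobable, and $a>2$, so that $\E[\Theta^2]<\infty$.
\item The prior, the dimension $d$, the budget $P>0$ and the level $\alpha\in(0,1/2)$ are fixed.
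\item The level $\beta=\beta_M$ satisfies $\gamma_M:=\frac d2M^{2/d}\beta_M\to\gamma\in(0,\infty]$.
\item The horizon $N=N_M\le\infty$ satisfies $N_M/M^{2/d}\to\infty$.
\end{enumerate}
The case $\gamma=\infty$ includes every fixed $\beta>0$. We write $\bar\theta=\E[\Theta]$ and $\E[Y;G]=\E[Y\mathbf 1_G]$. A set is $r$-separated if its points are at least $r$ apart. Cubes are half-open and parallel to the axes.

\section{Reduction to a Continuous-Time Problem}\label{sec:red}

Conjugacy turns the estimation constraint into a constraint on the run-length.

\begin{lemma}\label{lem:mse}
Let $n_0=2(a-1)/d$. Every policy satisfies
\[
 \beta^m\ge\frac2d\,\E\Bigl[\frac{\Theta^2}{\tau+n_0};\,\delta=m\Bigm|\mathrm H_m\Bigr],
\]
with equality if $\hat\theta$ is the posterior mean under the accepted hypothesis.
\end{lemma}
\begin{proof}
Given $\mathrm H_m$ and $n$ samples, $\Theta$ is inverse Gamma with shape $a_n=a+dn/2$. Its variance equals its second moment divided by $a_n-1=d(n+n_0)/2$. Apply this on each event $\{\tau=n,\delta=m\}$.
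\end{proof}

In this form the constraint stays meaningful when $\Theta$ is revealed. For $x\in\R^d$, let an observer see, under $\Prob_x$, the variable $\Theta\sim\mathrm{IGam}(a,b)$ and then the process
\[
 Z_t=tx+\sqrt\Theta\,W_t,\qquad t\ge0,
\]
where $W$ is an independent standard Brownian motion in $\R^d$. A \emph{scheme} for a finite set $B\subset\R^d$ is a possibly randomized stopping time $T$ with a decision $\delta\in B\cup\{\emptyset\}$. The decision $\emptyset$ always counts as an error. The scheme is \emph{admissible} if
\begin{equation}\label{eq:adm}
 \Prob_x(\delta\ne x)\le\alpha\quad\text{and}\quad \E_x[\Theta^2/T;\,\delta=x]\le\gamma\qquad\text{for all }x\in B.
\end{equation}
For $\gamma=\infty$ the second condition is void. The cost function is
\[
 e(B)=\inf\Bigl\{\sum_{x\in B}\E_x[T]:\ (T,\delta)\text{ is admissible for }B\Bigr\}.
\]

\begin{lemma}\label{lem:grid}
For $r>0$ there is $t_r<\infty$ such that $e(B)\le t_r|B|$ for all $r$-separated $B$. For $r,\varepsilon>0$ there are $\eta\in(0,\varepsilon]$ and $K\in\mathbb N$ such that every $r$-separated $B$ has a scheme with the following properties.
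\begin{enumerate}[label=(\alph*)]
\item It observes $Z$, and stops, only at the times $\eta,2\eta,\ldots,K\eta$.
\item It satisfies \eqref{eq:adm} with the levels $\alpha-\eta$ and $\gamma-\eta$.
\item Its cost $\sum_x\E_x[T]$ is at most $e(B)+\varepsilon|B|$.
\end{enumerate}
\end{lemma}

We call these \emph{grid schemes}. The actual receiver can imitate them without knowing $\Theta$, which gives the second half of the next theorem.

\begin{theorem}\label{thm:red}
Let $\A_M$ be constellations of size $M$ and $B_M=M^{1/d}\A_M$. Then
\[
 M^{-2/d}V(\A_M)\ge(1-o(1))\,e(B_M)/M-o(1).
\]
If all $B_M$ are $r$-separated for one $r>0$, then $M^{-2/d}V(\A_M)=e(B_M)/M+o(1)$.
\end{theorem}

Appendix~\ref{app:red} contains the proofs of both statements.

\section{Properties of the Cost Function}\label{sec:prop}

No formula for $e$ is available. The following properties take its place.

\begin{lemma}\label{lem:basic}
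The cost function has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is translation invariant, and $e(B\cup B')\ge e(B)+e(B')$ for disjoint $B,B'$.
\item It holds that $e(cB)\le c^{-2}e(B)$ for $0<c\le1$. If $\gamma=\infty$, equality holds for all $c>0$.
\item There is $c_0>0$ such that $e(\{x,y\})\ge c_0|x-y|^{-2}$ for all $x\ne y$.
\item If $\gamma=\infty$, then $e(\{x_1,\ldots,x_k\})$ is continuous in the distinct points $x_1,\ldots,x_k$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:local}
For $r,\varepsilon>0$ there is $\ell_0(r,\varepsilon)$ with the following property. Partition $\R^d$ by a uniformly shifted grid into cubes $Q$ of side $\ell\ge\ell_0(r,\varepsilon)$. Then every $r$-separated $B$ satisfies
\[
 \E\sum_Qe(B\cap Q)\le e(B)\le\E\sum_Qe(B\cap Q)+\varepsilon|B|,
\]
where the expectation is over the shift.
\end{theorem}

The random shift is what preserves the constraints for each individual symbol, since it makes every symbol unlikely to lie near a face.

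The best local arrangements are summarized by the pressure
\begin{equation}\label{eq:p}
 p(u)=\limsup_{\ell\to\infty}\ \ell^{-d}\sup_{B\subset[0,\ell)^d}\bigl(u|B|-e(B)\bigr),\qquad u\in\R.
\end{equation}
Here $u$ is a reward per symbol, and $p'(u)$ turns out to be the density of symbols that this reward buys.

\begin{lemma}\label{lem:p}
Let $u_0=e(\{0\})$.
\begin{enumerate}[label=(\alph*)]
\item The function $p$ is finite, convex and non-decreasing. It vanishes exactly on $(-\infty,u_0]$.
\item It holds that $p(u)=o(u-u_0)$ as $u\downarrow u_0$, and $p(u)/u\to\infty$ as $u\to\infty$.
\item If $\gamma=\infty$, then $u_0=0$ and $p(u)=p(1)u_+^{1+d/2}$.
\item Let $p$ be differentiable at $u>0$. Then there are $\ell_j\to\infty$ and $\sqrt{c_0/(2u)}$-separated sets $B_j\subset[0,\ell_j)^d$ with $|B_j|/\ell_j^d\to p'(u)$ and $e(B_j)/\ell_j^d\to up'(u)-p(u)$.
\end{enumerate}
\end{lemma}

The results of this section are proved in Appendix~\ref{app:prop}.

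\section{Choice of the Optimal Constellation}\label{sec:main}

Introduce a coefficient $u\in\R$ for the number of symbols and a coefficient $v>0$ for the power, and set
\[
 D(u,v)=u-vP-\int_{\R^d}p(u-v|x|^2)\dd x.
\]

\begin{theorem}\label{thm:main}
Under A1--A4, the function $D$ attains its maximum $J\in(0,\infty)$ at some $(u^\star,v^\star)$, and
\[
 \rho^\star(x)=p'(u^\star-v^\star|x|^2)
\]
is a bounded, compactly supported, radially non-increasing probability density with second moment $P$. Moreover,
\[
 \lim_{M\to\infty}M^{-2/d}V_M^\star=J,
\]
and $\nu_M$ converges weakly to $\rho^\star(x)\dd x$ for every asymptotically optimal sequence.
\end{theorem}

For $\gamma=\infty$, Lemma~\ref{lem:p}(c) gives $\sup_u(u\rho-p(u))=c_\star\rho^{1+2/d}$ for all $\rho\ge0$. The constant $c_\star\in(0,\infty)$ depends on $d$, $\alpha$ and the prior, but it drops out of the shape.

\begin{corollary}\label{cor:semi}
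Let $\gamma=\infty$. Then $J=c_\star\int(\rho^\star)^{1+2/d}$ and
\[
 \rho^\star(x)\propto(R^2-|x|^2)_+^{d/2},\qquad R^2=\frac{2(d+1)}dP.
\]
If constellations $\A_M$ meet the budget and $\nu_M$ converges to the uniform distribution on a compact set of positive volume, then
\[
 \limsup_{M\to\infty}\frac{V_M^\star}{V(\A_M)}\le\Bigl(\frac{d!}{\Gamma(d/2+1)^2}\Bigr)^{2/d}\Bigl(\frac{d+2}{2d+2}\Bigr)^2.
\]
The right-hand side is $9/\pi^2$ for $d=1$ and $8/9$ for $d=2$.
\end{corollary}

See Appendix~\ref{app:main} for the proofs. In particular, for $\gamma=\infty$, no constellation that fills a region uniformly is asymptotically optimal, whichever lattice it uses.

\section{Results for Amplitude Shift Keying}\label{sec:ask}

Let $d=1$ from now on. Call a density $\rho$ \emph{regular} if it is bounded, has second moment $P$, is continuous and positive on a bounded open interval, and vanishes elsewhere. Let $F$ be its distribution function. Its \emph{quantile constellation} $\A_M^\rho$ consists of the points $F^{-1}((m-\frac12)/M)$, multiplied by the factor $1+o(1)$ that makes the average power equal to $P$.

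\subsection{Benchmarking Method}

The benchmark is equal spacing, that is, the quantile constellation of the centered uniform density. For decoding with a fixed number of samples it cannot be improved to first order.

\begin{proposition}\label{prop:fixed}
Drop the estimation constraint and require $\tau$ to be deterministic. Then the smallest feasible sample size over all constellations that meet the budget is $1-o(1)$ times that of equal spacing.
\end{proposition}
\begin{proof}
The function $\psi(y)=\Prob(\sqrt\Theta\,W_1>y/2)$ is convex and strictly decreasing on $[0,\infty)$. Take $n$ samples and $k+1$ consecutive symbols with gaps $g_1,\ldots,g_k$. The sum of their error probabilities is at least $2\sum_i\psi(\sqrt n\,g_i)$, which is its value for the maximum likelihood rule among these symbols. By Jensen's inequality, their mean gap is at least $y_k/\sqrt n$, where $\psi(y_k)=\alpha(k+1)/(2k)$.

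The ordered symbols thus satisfy $|A_i-A_j|\ge(|i-j|-k)y_k/\sqrt n$, which gives $P\ge(1-o(1))M^2y_k^2/(12n)$. As $k\to\infty$, $y_k$ tends to $y_\infty=\psi^{-1}(\alpha/2)$. Equal spacing is feasible with $n=\lceil M^2y_\infty^2/(12P)\rceil$.
\end{proof}

\subsection{The Semicircle Law}

For $\gamma=\infty$, the optimal density is $\rho^\star(x)=\sqrt{(4P-x^2)_+}/(2\pi P)$. By superadditivity,
\[
 c_{\rm eq}=\lim_{k\to\infty}\frac{e(\{1,\ldots,k\})}k=\sup_k\frac{e(\{1,\ldots,k\})}k
\]
exists, and it is finite and positive by Lemmas~\ref{lem:grid} and~\ref{lem:basic}(c). Put $L=\log(1/\alpha)$.

\begin{theorem}\label{thm:ask}
Let $d=1$ and $\gamma=\infty$.
\begin{enumerate}[label=(\alph*)]
\item For every $\alpha\in(0,1/2)$ and every regular $\rho$, it holds that $M^{-2}V(\A_M^\rho)\to c_{\rm eq}\int\rho^3$. Hence the ratio of the run-lengths for the semicircle quantiles and for equal spacing tends to $9/\pi^2$.
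\item As $\alpha\to0$, both $c_\star$ and $c_{\rm eq}$ equal $2\bar\theta\bigl(L+2\sqrt{L/\pi}+O(L^{1/4})\bigr)$. Consequently,
\[
 \lim_{M\to\infty}\frac{V_M^\star}{M^2}=\frac{3\bar\theta}{2\pi^2P}\Bigl(L+2\sqrt{L/\pi}+O(L^{1/4})\Bigr),
\]
and the semicircle quantiles attain both terms.
\end{enumerate}
\end{theorem}

The square-root term is the price of having two equally close neighbors. Part~(b) shows that no irregular spacing can reduce it. The proof is given in Appendix~\ref{app:ask}.

\subsection{A Binding Estimation Constraint}

The weight of estimation relative to decoding is measured by
\[
 \rho_0^2=\frac{\bar\theta}{2\gamma L}=\lim_{M\to\infty}\frac{\bar\theta}{M^2\beta_ML}.
\]
Let $\Delta_x$ be the distance from $x\in B$ to its nearest neighbor in $B$.

\begin{lemma}\label{lem:small}
As $\alpha\to0$, uniformly in $\gamma$ and in finite $B\subset\R$ with $|B|\ge2$,
\[
 e(B)\ge\bigl(1-O(L^{-1/2})\bigr)\,2\bar\theta L\sum_{x\in B}\max\{\Delta_x^{-2},\rho_0^2\}.
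\]
The reverse inequality, with the factor $1+O(L^{-1/2})$, holds if the largest gap of $B$ is at most $L$ times the smallest.
\end{lemma}

Thus, to first order, widening a gap beyond $1/\rho_0$ saves no time. This flattens the ends of the semicircle.

\begin{theorem}\label{thm:shoulder}
Let $d=1$, and let $J$ and $\rho^\star$ be the limits in Theorem~\ref{thm:main}. Let $\alpha\to0$, with $\gamma$ chosen such that $\rho_0\ge0$ stays fixed. For equal spacing, every limit point of $M^{-2}V(\A_M)$ equals $(1+o(1))\,2\bar\theta L\max\{1/(12P),\rho_0^2\}$.
\begin{enumerate}[label=(\alph*)]
\item If $12P\rho_0^2<1$, then $\rho^\star$ converges in $L^1(\R)$ to
\[
 \rho^\circ(x)=\begin{cases}\max\bigl\{\rho_0,\sqrt{(u-vx^2)/3}\bigr\}&\text{if }u-vx^2>\rho_0^2,\\0&\text{otherwise,}\end{cases}
\]
where $u>3\rho_0^2$ and $v>0$ are uniquely determined by $\int\rho^\circ=1$ and $\int x^2\rho^\circ=P$. Moreover,
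\[
 \frac J{2\bar\theta L}\to\int(\rho^\circ)^3<\frac1{12P},
\]
and the quantile constellations of $\rho^\circ$ attain $J$ up to a factor $1+o(1)$.
\item If $12P\rho_0^2\ge1$, then $J/(2\bar\theta L)\to\rho_0^2$, so equal spacing attains $J$ up to a factor $1+o(1)$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:small} is proved in Appendix~\ref{app:ask} and Theorem~\ref{thm:shoulder} in Appendix~\ref{app:shoulder}. In the original parameters, the threshold is $M^2\beta\log(1/\alpha)=12P\bar\theta$.

\subsection{Small Constellations}

Now fix $M$, $\beta$ and $B\subset\R$, and let $N=\infty$. For $\gamma=\infty$, the proof of Theorem~\ref{thm:red} needs only that the scale factor $s$ tends to infinity. It therefore gives $s^{-2}V(B/s)\to e(B)/M$. By Lemma~\ref{lem:small}, if first the power and then $\alpha$ tend to zero, constellations of equal power are ranked by $\sum_x\Delta_x^{-2}$. In this limit, the shape $\{-2,-1,1,2\}$ needs twice as many samples as equal spacing.

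\begin{proposition}
Among sets of $M\ge2$ real points with a given average power, centered equal spacing minimizes $\sum_x\Delta_x^{-2}$ if and only if $M\le5$.
\end{proposition}
\begin{proof}
It suffices to consider centered sets. The objective and the variance are convex in the gaps. At equal gaps, the derivative of the variance in the $k$th gap is proportional to $k(M-k)$. The subgradients of the objective arise by letting each point split a unit weight among its adjacent gaps. By the Kuhn--Tucker conditions, equal spacing is optimal exactly if some splitting gives gap $k$ the weight $w_k=6k(M-k)/(M^2-1)$. The leftmost point forces $w_1\ge1$, that is, $M\le5$. For $M=2,\ldots,5$, the weights are $(2)$, $(\frac32,\frac32)$, $(\frac65,\frac85,\frac65)$ and $(1,\frac32,\frac32,1)$, and all of them are attainable.
\end{proof}

\section{Conclusions}

Under A1--A4, the constellations that are best for the optimal sequential receiver have a unique limit shape. For ASK with a non-binding estimation constraint it is the semicircle law, at every error level below $1/2$. For vanishing error levels, a binding constraint adds flat shoulders and removes the first-order gain at an explicit threshold.

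Some questions remain open. We have not shown that $c_\star=c_{\rm eq}$ at a fixed $\alpha$, so the semicircle quantiles are known to be optimal only within a factor $1+O(L^{-3/4})$. For finite $\gamma$ and fixed $\alpha$, the shape is characterized through $p$ but not computed. The proofs also give no rate of convergence in $M$.

\appendix

\section{Proofs of Lemma~\ref{lem:grid} and Theorem~\ref{thm:red}}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Consider the scheme that stops at a fixed time $t$ and selects the point closest to $Z_t/t$. It errs only if $|Z_t/t-x|\ge r/2$. By Markov's inequality, it satisfies \eqref{eq:adm} with the levels
\begin{equation}\label{eq:fixed}
 4d\bar\theta/(r^2t)\quad\text{and}\quad\E[\Theta^2]/t.
\end{equation}
Choose $t=t_r$ such that they are at most $\alpha/2$ and $\gamma/2$. This proves the first claim.

Take an admissible scheme of cost at most $e(B)+\varepsilon|B|/3$. With probability $w=\min\{1,\varepsilon/(3t_r)\}$, replace it by the fixed-time scheme. The levels drop to $(1-w/2)\alpha$ and $(1-w/2)\gamma$. Let $\eta=\min\{\varepsilon/3,w\alpha/4,w\gamma/4\}$, and postpone stopping to the first multiple of $\eta$ strictly after $T$, keeping the decision. This increases neither level. Each of the two changes costs at most $\varepsilon/3$ per point.

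Choose $K$ such that both numbers in \eqref{eq:fixed} are at most $\eta$ for $t=K\eta$. If the scheme has not stopped by then, stop and select the closest point. Each level rises by at most $\eta$, so (b) and (c) hold. Finally, given $\Theta$ and the grid values, the path between grid times consists of independent Brownian bridges whose law does not depend on $x$. The observer can simulate them, which gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Let $s=M^{1/d}$ and $x=sA_m$.

\emph{Lower bound.} Under $\Prob_x$, the variables $s(Z_{n/s^2}-Z_{(n-1)/s^2})$ are distributed, jointly with $\Theta$, like the $X_n$ under $\mathrm H_m$. Apply a feasible policy to them and stop at $T=c_M(\tau+n_0)/s^2$, where $c_M=\max\{1,\gamma_M/\gamma\}\to1$. This scheme is admissible by Lemma~\ref{lem:mse}. Hence $e(B_M)/M\le c_M(V(\A_M)+n_0)/s^2$.

\emph{Upper bound.} Fix $\varepsilon>0$ and a grid scheme for $B_M$. The receiver first takes $2k$ samples, where $k=\lceil s\rceil$. It draws $\tilde\Theta$ from the posterior of $\Theta$ given the $k$ differences $X_{2i}-X_{2i-1}$, which do not involve the symbol. Given these differences, $\Theta$ and $\tilde\Theta$ are independent and identically distributed. Therefore $\tilde\Theta\sim\mathrm{IGam}(a,b)$ and
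\[
 \E[(\Theta-\tilde\Theta)^2]=\frac{2\E[\Theta^2]}{a-1+dk/2}\to0.
\]

Next, the receiver takes blocks of $n_1=\lceil\eta s^2\rceil$ samples. Let $\xi_j$ be $\eta s$ times the mean of block $j$. Given $(\Theta,\tilde\Theta)$, the $\xi_j$ are independent with law $\mathcal N(\eta x,\eta\kappa_M\Theta I_d)$, where $\kappa_M=\eta s^2/n_1\to1$. The receiver runs the grid scheme with $\tilde\Theta$ as the noise power and the $\xi_j$ as the increments of $Z$. Since $\kappa_M\Theta/\tilde\Theta\to1$ in probability and $K$ is fixed, the law of $(\tilde\Theta,\xi_1,\ldots,\xi_K)$ is within a total variation distance $\varepsilon_M\to0$ of the intended input under $\Prob_x$. The bound $\varepsilon_M$ does not depend on $x$.

If the scheme returns $(T,\delta_0)$, the receiver stops at $\tau=2k+n_1T/\eta\ge s^2T$. It accepts the symbol $\delta_0/s$, or a uniformly random symbol if $\delta_0=\emptyset$, and reports the posterior mean. Then $\tau=O(s^2)$, which A4 permits, and
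\[
 \alpha^m\le\alpha-\eta+\varepsilon_M,\qquad s^{-2}\E[\tau]\le e(B_M)/M+\varepsilon+o(1).
\]

It remains to check the MSE. If $\gamma=\infty$, Lemma~\ref{lem:mse} gives $\frac d2s^2\beta^m\le\E[\Theta^2]/\eta\le\gamma_M$ eventually. If $\gamma<\infty$, it gives, for every $C>0$,
\[
 \frac d2s^2\beta^m\le\gamma-\eta+\frac1\eta\Bigl(C^2\varepsilon_M+\E[\Theta^2;\Theta>C]+\E|\Theta^2-\tilde\Theta^2|+\frac{\E[\Theta^2]}M\Bigr).
\]
The last term accounts for the random symbol. For large $C$ and then large $M$, the right-hand side is below $\gamma_M$. The policy is thus feasible, and $\varepsilon$ was arbitrary.
\end{proof}

\section{Proofs for Section~\ref{sec:prop}}\label{app:prop}

We use the information bound of Wald (1947) in its Brownian form, which follows from Girsanov's formula and the data processing inequality. For a scheme of finite cost, points $x,y\in B$ and an event $G$ of positive probability determined by $\Theta$,
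\begin{equation}\label{eq:wald}
 |x-y|^2\,\E_x\Bigl[\frac T{2\Theta}\Bigm|G\Bigr]\ge\mathrm{kl}\bigl(\Prob_x(\delta=x\mid G),\Prob_y(\delta=x\mid G)\bigr).
\end{equation}
Here $\mathrm{kl}$ is the binary Kullback--Leibler divergence.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) A translation is undone by subtracting a known drift. An admissible scheme remains admissible for a subset if all decisions outside the subset are replaced by $\emptyset$.

(b) If $Z$ has drift $cx$, then $cZ_{t/c^2}$ has drift $x$ and the same noise power. Running a scheme for $B$ on this process multiplies $T$ by $c^{-2}$. This preserves \eqref{eq:adm} if $c\le1$ or $\gamma=\infty$. In the latter case, apply the result to both $c$ and $1/c$.

(c) Choose $\theta_0>0$ such that $G=\{\Theta\ge\theta_0\}$ satisfies $\alpha'=\alpha/\Prob(G)<1/2$. Then \eqref{eq:wald} gives the claim with $c_0=2\theta_0\Prob(G)\,\mathrm{kl}(1-\alpha',\alpha')$.

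(d) Let two $r$-separated sets be matched such that corresponding points are within distance $h$. The inputs of a grid scheme under corresponding points are within total variation distance $\E[\min\{1,h\sqrt{K\eta/\Theta}\}]$, which vanishes as $h\to0$. For small $h$, a grid scheme for either set is therefore admissible for the other after relabeling. Its cost changes arbitrarily little because $T\le K\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The left inequality is superadditivity. For the right one, take $\eta$, $K$ and grid schemes for all subsets of $B$ from Lemma~\ref{lem:grid}, with $\varepsilon/3$ in place of $\varepsilon$. Draw the shift, observe until time $\eta$, and select the cube $Q$ that contains $Z_\eta/\eta$. Then run the grid scheme for $B\cap Q$ on $Z_{\eta+t}-Z_\eta$. If $B\cap Q$ is empty, stop with the decision $\emptyset$.

Averaging over the shift gives
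\[
 \Prob_x(x\notin Q)\le\ell^{-1}\E_x\|Z_\eta/\eta-x\|_1\le\frac d\ell\sqrt{\bar\theta/\eta}=:\zeta.
\]
If $x\in Q$, the outcome is that of the grid scheme for the cube of $x$, run on fresh increments and delayed by $\eta$. If $x\notin Q$, then $\delta\ne x$, so this event adds nothing to the second quantity in \eqref{eq:adm}. The combined scheme thus has levels $\alpha-\eta+\zeta$ and $\gamma-\eta$. Its cost is at most
\[
 \E\sum_Qe(B\cap Q)+(\varepsilon/3+\eta+K\eta\zeta)|B|.
\]
Choose $\ell_0$ such that $\zeta\le\eta$ and $K\eta\zeta\le\varepsilon/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:p}]
By superadditivity, deleting a pair with $e(\{x,y\})\ge2u$ does not decrease $u|B|-e(B)$. For $u>0$, Lemma~\ref{lem:basic}(c) therefore allows us to restrict \eqref{eq:p} to $\sqrt{c_0/(2u)}$-separated sets.

(a) Such sets have bounded density, so $p$ is finite. It is convex and non-decreasing as an upper limit of functions with these properties. The empty set and the bound $e(B)\ge u_0|B|$ give $p=0$ on $(-\infty,u_0]$. Let $u>u_0$ and $0<\varepsilon<u-u_0$. Theorem~\ref{thm:local} gives $e(B)\le(u_0+\varepsilon)|B|$ for subsets of a sufficiently sparse cubic lattice. Hence $p(u)>0$.

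(c) Without the estimation constraint, a single point needs no observation. The formula for $p$ follows from Lemma~\ref{lem:basic}(b).

(b) A cubic lattice of spacing $r$ gives $p(u)\ge r^{-d}(u-t_r)$ for every $r$, so $p(u)/u\to\infty$. For the behavior at $u_0$ we may assume $\gamma<\infty$ by (c). Let $\Prob(\Theta>q)=\alpha$ and $\mu=\E[\Theta;\Theta\le q]$. For an admissible scheme, the Cauchy--Schwarz inequality and $\Prob_x(\delta=x)\ge\Prob(\Theta\le q)$ give
\begin{equation}\label{eq:cs}
 \sqrt{\gamma\,\E_x[T]}\ge\E_x[\Theta;\delta=x]\ge\mu+\E_x[(q-\Theta)_+;\delta\ne x].
\end{equation}
For a single point, one can accept it at time $\mu\Theta/\gamma$ if $\Theta\le q$, and stop at once with $\emptyset$ otherwise. Thus $u_0=\mu^2/\gamma$.

We claim that $\inf\{e(\{x,y\}):0<|x-y|\le r\}>2u_0$ for every $r$. Otherwise there are admissible schemes for such pairs with $\E_x[T]\to u_0$ and $\E_y[T]\to u_0$. By \eqref{eq:cs}, both error probabilities given $G=\{q/4\le\Theta\le q/2\}$ tend to zero. The right-hand side of \eqref{eq:wald} then diverges while the left-hand side stays bounded, which is impossible.

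For $u$ close enough to $u_0$, deleting pairs therefore leaves an $r$-separated set. This gives $p(u)\le C_dr^{-d}(u-u_0)$, where $C_d$ depends only on $d$. As $r$ is arbitrary, (b) follows.

(d) Take separated sets $B_j$ that attain the upper limit in \eqref{eq:p}, and pass to a subsequence with $|B_j|/\ell_j^d\to\rho$. The same sets show that $p(u')\ge p(u)+(u'-u)\rho$ for all $u'$. Hence $\rho=p'(u)$, and the limit of $e(B_j)/\ell_j^d$ follows.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:semi}}\label{app:main}

\emph{Existence of the coefficients.} Let $\Phi(u)=\int p(u-|y|^2)\dd y$, so that $D(u,v)=u-vP-v^{-d/2}\Phi(u)$. For $u\le u_0$ we have $D<u_0$. For $u>u_0$, the maximum over $v$ is attained and equals
\begin{equation}\label{eq:profile}
 u-C\Phi(u)^{2/(d+2)},
\end{equation}
where $C>0$ depends only on $d$ and $P$. With $\omega_d$ the volume of the unit ball,
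\[
 \omega_d(u/2)^{d/2}p(u/2)\le\Phi(u)\le\omega_d(u-u_0)^{d/2}p(u).
\]
By Lemma~\ref{lem:p}(b), the continuous function \eqref{eq:profile} exceeds $u_0$ just to the right of $u_0$ and tends to $-\infty$. So $D$ attains a maximum $J>u_0\ge0$.

Put $\varphi(x)=u^\star-v^\star|x|^2$. The function $p$ is locally Lipschitz and differentiable outside a countable set, and the level sets of $\varphi$ are null sets. We may thus differentiate $D$ under the integral, which gives
\begin{equation}\label{eq:foc}
 \int\rho^\star=1,\qquad\int|x|^2\rho^\star=P,\qquad J=\int\bigl(\varphi p'(\varphi)-p(\varphi)\bigr).
\end{equation}
The other properties of $\rho^\star$ follow from Lemma~\ref{lem:p}(a).

\emph{Lower bound.} Let $\A_M$ meet the budget, $s=M^{1/d}$ and $B_M=s\A_M$. Let $\psi$ be continuous with $\psi_+$ compactly supported. Partition $\R^d$ into cubes $Q$ of side $h$ and let $u_Q=\inf_Q\psi$. For each of the finitely many cubes with $u_Q>0$, \eqref{eq:p} gives
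\[
 e(B_M\cap sQ)\ge u_Q|B_M\cap sQ|-(sh)^d\bigl(p(u_Q)+o(1)\bigr).
\]
Sum over these cubes, divide by $M=s^d$ and let $h$ be arbitrarily small. By superadditivity,
\begin{equation}\label{eq:lower}
 e(B_M)/M\ge\int\psi_+\dd\nu_M-\int p(\psi)\dd x-o(1).
\end{equation}
For $\psi=\varphi+t\chi$, with $\chi$ continuous and compactly supported, the budget yields
\begin{equation}\label{eq:pert}
 e(B_M)/M\ge J+t\int\chi\dd\nu_M-\int\bigl(p(\varphi+t\chi)-p(\varphi)\bigr)\dd x-o(1).
\end{equation}
With $t=0$ and Theorem~\ref{thm:red}, we obtain $\liminf M^{-2/d}V_M^\star\ge J$.

\emph{Upper bound.} Fix a small $h>0$. Put $r=\sqrt{c_0/(2u^\star)}$ and $\ell=\max\{r,\ell_0(r,h)\}$. In each cube $Q$ of side $h$ that meets $\{\varphi>0\}$, choose a value $u_Q>0$ of $\varphi$ at which $p$ is differentiable. By Lemma~\ref{lem:p}(d), there is an $r$-separated $B_Q\subset[0,\ell_Q)^d$ such that
\[
 \frac{|B_Q|}{(\ell_Q+2\ell)^d}\quad\text{and}\quad\frac{e(B_Q)}{(\ell_Q+2\ell)^d}
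\]
are within $h$ of $p'(u_Q)$ and $u_Qp'(u_Q)-p(u_Q)$, respectively.

For $s>0$, pack $sQ$ with $\lfloor sh/(\ell_Q+2\ell)\rfloor^d$ cubes of side $\ell_Q+2\ell$, and center a copy of $[0,\ell_Q)^d$ with its set $B_Q$ in each. The union $C_s$ of all these sets is $r$-separated, and a cube of side $\ell$ meets at most one of them. By Theorem~\ref{thm:local} and superadditivity, $e(C_s)$ exceeds the sum of their costs by at most $h|C_s|$. Hence, as $s\to\infty$,
\[
 s^{-d}|C_s|\to m_h,\qquad s^{-d-2}\sum_{x\in C_s}|x|^2\to P_h,\qquad\limsup s^{-d}e(C_s)\le J_h,
\]
where $m_h,P_h,J_h$ are, up to $O(h)$, Riemann sums for the integrals in \eqref{eq:foc}. The integrands are bounded, compactly supported and almost everywhere continuous. Thus $(m_h,P_h,J_h)\to(1,P,J)$ as $h\to0$.

For large $M$, take $s^d=(1+h)M/m_h$ and keep any $M$ points of $C_s$. Deleting points increases neither $e$ nor $\sum|x|^2$. Multiply the remaining points by $c_hM^{-1/d}$, where $c_h\le1$ is chosen such that the budget is met for large $M$ and $c_h\to1$ as $h\to0$. Lemma~\ref{lem:basic}(b) and Theorem~\ref{thm:red} give
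\[
 \limsup M^{-2/d}V_M^\star\le c_h^{-2}(1+h)J_h/m_h,
\]
and the right-hand side tends to $J$.

\emph{Limit shape.} An asymptotically optimal sequence has $\limsup e(B_M)/M\le J$ by Theorem~\ref{thm:red}. Insert this into \eqref{eq:pert}, divide by $|t|$ and let $t\to0$ from either side. Dominated convergence gives $\int\chi\dd\nu_M\to\int\chi\rho^\star$. This proves Theorem~\ref{thm:main}.

\emph{The corollary.} The form of $\rho^\star$ follows from Lemma~\ref{lem:p}(c), and the value of $J$ from \eqref{eq:foc}. Under $\rho^\star$, the variable $|x|^2/R^2$ has the Beta distribution with parameters $d/2$ and $d/2+1$. This determines $R$. Since $\rho^\star(0)=\omega_d/(\omega_{2d}R^d)$,
\[
 \int(\rho^\star)^{1+2/d}=\Bigl(\frac{\omega_d}{\omega_{2d}}\Bigr)^{2/d}\frac{d(d+2)}{(2d+2)^2P}.
\]
Suppose that $\nu_M$ tends to the uniform distribution on $\mathcal K$. In \eqref{eq:lower}, let $\psi$ decrease to $u\mathbf 1_{\mathcal K}$ and optimize over $u>0$. This gives
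\[
 \liminf e(B_M)/M\ge c_\star\mathrm{vol}(\mathcal K)^{-2/d}\ge\frac{c_\star d}{(d+2)P\omega_d^{2/d}},
\]
because a centered ball has the smallest second moment for its volume. Now apply Theorem~\ref{thm:red}, divide, and use $\omega_d^2/\omega_{2d}=d!/\Gamma(d/2+1)^2$.\qed

\section{Proofs of Lemma~\ref{lem:small} and Theorem~\ref{thm:ask}}\label{app:ask}

The constants in the $O$-terms depend only on the prior. Fix $x\in B$, let $g_\pm$ be the gaps to its right and left, and put $y_\pm=\Delta_x/g_\pm\le1$. At an end point of $B$, the missing side is ignored. Condition on $\Theta$ and measure time in units of $\Theta/\Delta_x^2$. Under $\Prob_x$, the log-likelihood ratios of $x$ against its adjacent points are at least $\lambda$ exactly if
\begin{equation}\label{eq:llr}
 t\ge2\lambda y_+^2+2y_+W_t\quad\text{and}\quad t\ge2\lambda y_-^2-2y_-W_t,
\end{equation}
where $W$ is a standard Brownian motion. We use only $\lambda=L-4\log L$ and $\lambda=L+\log4$.

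Let $S$ be the first time at which \eqref{eq:llr} holds. It holds at all times from
\[
 S'=\frac{\lambda+Y}{1/2-L^{-1/2}}\ge2\lambda,\qquad Y=\sup_{t\ge0}\bigl(|W_t|-L^{-1/2}t\bigr),
\]
onwards. The variable $Y$ is the maximum of two exponential variables of mean $\sqrt L/2$. Optional stopping gives $\E[W_S]=0$, and one of $y_\pm$ equals one. Therefore
\begin{equation}\label{eq:S}
 2\lambda\le\E[S]\le\E[S']=2\lambda+O(\sqrt L),\qquad\E[S^2]=O(L^2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
\emph{Lower bound.} Take an admissible scheme of finite cost and $\lambda=L-4\log L$. Let $G$ be the event that the error probabilities of $x$ and of its adjacent points, given $\Theta$, are all at most $L^2\alpha$. Markov's inequality gives $\Prob(G)\ge1-3L^{-2}$, and so $\E[\Theta;G]\ge\bar\theta-O(1/L)$ by the Cauchy--Schwarz inequality.

On $G$, consider the conditional probability under $\Prob_x$ of accepting $x$ while its log-likelihood ratio against a given adjacent point is below $\lambda$. A change of measure bounds it by $e^\lambda L^2\alpha=L^{-2}$. The scheme thus stops before $\Theta S/\Delta_x^2$ with conditional probability $O(L^{-2})$. By \eqref{eq:S} and the Cauchy--Schwarz inequality,
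\begin{equation}\label{eq:TS}
 \E_x[T]\ge\bar\theta\Delta_x^{-2}\bigl(\E[S]-O(1)\bigr).
\end{equation}
For $\gamma<\infty$, the first inequality in \eqref{eq:cs} also gives $\E_x[T]\ge(\bar\theta-\sqrt{\alpha\E[\Theta^2]})^2/\gamma$. Since $\bar\theta^2/\gamma=2\bar\theta L\rho_0^2$, the lower bound follows.

\emph{Upper bound.} Let $\lambda=L+\log4$. Stop at the first time, not earlier than $\bar\theta\Theta/\gamma$, at which some point has log-likelihood ratio at least $\lambda$ against each adjacent point, and accept that point. Then $\E_x[\Theta^2/T]\le\gamma$.

Accepting a point to the right of $x$ requires the log-likelihood ratio across some gap $[x+z,x+z+g]$, $z\ge0$, to reach $\lambda$. By the formula for the maximum of a Brownian motion with negative drift, this has probability $\exp(-\lambda(1+2z/g))$. If $n$ gaps lie between $x$ and $x+z$, then $z/g\ge n/L$. The left side is symmetric, so
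\[
 \Prob_x(\delta\ne x)\le2e^{-\lambda}\sum_{n\ge0}e^{-2n}\le\alpha.
\]
Finally, $T\le\Theta\max\{\bar\theta/\gamma,S'/\Delta_x^2\}$, and \eqref{eq:S} together with $S'\ge2\lambda$ completes the proof. For $\gamma=\infty$ we even have $T\le\Theta S/\Delta_x^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ask}]
(a) The sets $B_M=M\A_M^\rho$ are $r$-separated for some $r>0$, because $\rho$ is bounded. If $m/M\to z\in(0,1)$, any fixed number of gaps around the $m$th point converge to $g(z)=1/\rho(F^{-1}(z))$.

Split $B_M$ into blocks of consecutive points of bounded size. Assign to each point the cost of its block divided by the size $j$ of that block. These shares are at most $t_r$. By Lemma~\ref{lem:basic}(b) and (d), the share of the $m$th point is
\[
 g(z)^{-2}\,e(\{1,\ldots,j\})/j+o(1).
\]
Blocks of size $k$, superadditivity and dominated convergence give, after $k\to\infty$, that $\liminf e(B_M)/M\ge c_{\rm eq}\int_0^1g^{-2}$. The blocks of Theorem~\ref{thm:local} give the matching upper bound, because $e(\{1,\ldots,j\})/j\le c_{\rm eq}$. Now use $\int_0^1g^{-2}=\int\rho^3$ and Theorem~\ref{thm:red}. The integral is $3/(4\pi^2P)$ for the semicircle and $1/(12P)$ for the uniform density.

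(b) Let $x$ be an interior point of $B$. At time $S$, the larger of the two right-hand sides in \eqref{eq:llr} equals $S$. Writing a maximum as the mean plus half the absolute difference, we get
\[
 \E[S]=\lambda(y_+^2+y_-^2)+(y_++y_-)\,\E\bigl|\lambda(y_+-y_-)+W_S\bigr|.
\]
By \eqref{eq:S}, $\E[(W_S-W_{2\lambda})^2]=\E|S-2\lambda|\le2\E[S'-2\lambda]=O(\sqrt L)$. Moreover, $y_\pm\ge y_\pm^2$, and $\E|c+W_{2\lambda}|\ge\E|W_{2\lambda}|=2\sqrt{\lambda/\pi}$ for every $c$. Hence
\[
 \E[S]\ge(y_+^2+y_-^2)\bigl(L+2\sqrt{L/\pi}-O(L^{1/4})\bigr),
\]
with equality up to $O(L^{1/4})$ if $y_+=y_-=1$.

Put $c_2=2\bar\theta(L+2\sqrt{L/\pi})$. The scheme in the preceding proof gives $c_{\rm eq}\le c_2+O(L^{1/4})$. For arbitrary $B$, summing \eqref{eq:TS} over the interior points gives $e(B)\ge c_1\sum g^{-2}$ with $c_1=c_2-O(L^{1/4})$. The sum runs over all gaps except the two outermost ones. For $B\subset[0,\ell)$ and $u>0$, it follows that
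\[
 u|B|-e(B)\le3u+\sum g\,(ug^{-1}-c_1g^{-3})\le3u+\ell\sup_{\rho\ge0}(u\rho-c_1\rho^3).
\]
Thus $c_\star\ge c_1$. Equally spaced sets give $p(u)\ge u\rho-c_{\rm eq}\rho^3$, and so $c_\star\le c_{\rm eq}$. The formula for the run-length follows from Corollary~\ref{cor:semi} and (a).
\end{proof}

\section{Proof of Theorem~\ref{thm:shoulder}}\label{app:shoulder}

The claim on equal spacing follows from Lemma~\ref{lem:small} and Theorem~\ref{thm:red}. In the following, measure $e,u,v,p$ and $D$ in units of $2\bar\theta L$. Let $f(\rho)=\max\{\rho^3,\rho_0^2\rho\}$ and
\[
 p_0(u)=\sup_{\rho\ge0}\bigl(u\rho-f(\rho)\bigr)=\begin{cases}0&u\le\rho_0^2,\\\rho_0(u-\rho_0^2)&\rho_0^2\le u\le3\rho_0^2,\\2(u/3)^{3/2}&u\ge3\rho_0^2.\end{cases}
\]
Let $c_\pm=1\pm O(L^{-1/2})$ be the factors in Lemma~\ref{lem:small}. In the resulting upper bound on $u|B|-e(B)$, a point with gap $g$ to its right contributes at most $g\,c_-p_0(u/c_-)$. Equally spaced sets give a bound in the other direction. Together,
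\[
 c_+p_0(u/c_+)\le p(u)\le c_-p_0(u/c_-).
\]
Define $D_0$ like $D$, with $p_0$ in place of $p$. Then $D\to D_0$ locally uniformly, and $\max D$ lies between $c_-\sup D_0$ and $c_+\sup D_0$. The centered uniform density $\bar\rho$ with second moment $P$ satisfies
\begin{equation}\label{eq:weak}
 D_0(u,v)=\int\bigl((u-vx^2)\bar\rho-p_0(u-vx^2)\bigr)\dd x\le\int f(\bar\rho)=\max\Bigl\{\frac1{12P},\rho_0^2\Bigr\}.
\end{equation}
Since $D_0(\rho_0^2,v)\to\rho_0^2$ as $v\to0$, this proves (b).

Let $12P\rho_0^2<1$. For $\rho_0^2<u\le3\rho_0^2$, direct integration gives
\[
 \max_vD_0(u,v)=\rho_0^2+(u-\rho_0^2)\bigl(1-(12P\rho_0^2)^{1/3}\bigr)>\rho_0^2.
\]
So $D_0$ attains its maximum, as in Appendix~\ref{app:main}. For $\rho_0=0$, the argument given there applies unchanged. By concavity, $(u,v)$ is a maximizer exactly if $\rho^\circ=p_0'(u-vx^2)$ has mass one and second moment $P$. This forces $u>3\rho_0^2$, since a flat density of height $\rho_0>0$ has second moment $1/(12\rho_0^2)>P$. In that range $D_0$ is strictly concave, because $p_0$ is strictly convex beyond $3\rho_0^2$. The maximizer is therefore unique.

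The maximizers of the concave functions $D$ consequently converge to that of $D_0$. Derivatives of converging convex functions converge, also along converging arguments, wherever the limit is differentiable. Hence $\rho^\star\to\rho^\circ$ almost everywhere, and in $L^1(\R)$ by Scheff\'e's lemma.

As in \eqref{eq:foc}, $\max D_0=\int f(\rho^\circ)=\int(\rho^\circ)^3$. At the maximizer, \eqref{eq:weak} is strict because $\bar\rho\ne\rho^\circ$ on a set of positive measure.

It remains to treat the quantile constellations of $\rho^\circ$. For $\rho_0=0$, the claim is contained in Theorem~\ref{thm:ask}. For $\rho_0>0$, their gap ratios are at most $\rho^\circ(0)/\rho_0$, which is below $L$ for small $\alpha$. The average of $\max\{\Delta_x^{-2},\rho_0^2\}$ over $M\A_M^{\rho^\circ}$ tends to $\int(\rho^\circ)^3$, so Lemma~\ref{lem:small} and Theorem~\ref{thm:red} complete the proof.\qed

\section*{References}
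\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Baum, C. W. and Veeravalli, V. V. (1994). A sequential procedure for multihypothesis testing, \emph{IEEE Transactions on Information Theory} 40: 1994--2007.
\item Dragalin, V. P., Tartakovsky, A. G., and Veeravalli, V. V. (2000). Multihypothesis sequential probability ratio tests, Part II: Accurate asymptotic expansions for the expected sample size, \emph{IEEE Transactions on Information Theory} 46: 1366--1383.
\item Forney, G. D. and Wei, L.-F. (1989). Multidimensional constellations, Part I, \emph{IEEE Journal on Selected Areas in Communications} 7: 877--892.
\item Hardin, D., Saff, E. B., and Vlasiuk, O. (2020). Asymptotic properties of short-range interaction functionals, arXiv:2010.11937 (version of March 2021).
\item Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values, \emph{Annals of Statistics} 5: 1--21.
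\item Reinhard, D., Fau\ss, M., and Zoubir, A. M. (2018). Bayesian sequential joint detection and estimation, arXiv:1807.03234.
\item Reinhard, D., Fau\ss, M., and Zoubir, A. M. (2020). Bayesian sequential joint detection and estimation under multiple hypotheses, arXiv:2003.12405.
\item Reinhard, D., Fau\ss, M., and Zoubir, A. M. (2021). Asymptotically optimal procedures for sequential joint detection and estimation, arXiv:2105.04828.
\item Reinhard, D. and Zoubir, A. M. (2026). (Sequential) joint detection and estimation: Classic results and new directions, arXiv:2608.26278.
\item Ruelle, D. (1969). \emph{Statistical Mechanics: Rigorous Results}, New York: Benjamin.
\item Sobel, M. and Wald, A. (1949). A sequential decision procedure for choosing one of three hypotheses concerning the unknown mean of a normal distribution, \emph{Annals of Mathematical Statistics} 20: 502--522.
\item Sun, F.-W. and van Tilborg, H. C. A. (1993). Approaching capacity by equiprobable signaling on the Gaussian channel, \emph{IEEE Transactions on Information Theory} 39: 1714--1716.
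\item Wald, A. (1947). \emph{Sequential Analysis}, New York: Wiley.
\item Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension, \emph{IEEE Transactions on Information Theory} 28: 139--149.
\end{list}

\end{document}
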